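# Exact Parameter Conditions for Minimum-Norm Fixed Points of Pseudocontractive Mappings and for Halpern's Iteration in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a Lipschitz pseudocontractive self-mapping, with a fixed point, of a closed convex subset $K$ of a real Hilbert space. We determine all parameter sequences for which the process $x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n-\lambda_n\theta_n(x_n-P_K[(1-t_n)x_n])$ converges strongly to the minimum-norm fixed point of every such $T$ when summable errors are allowed. Without errors, we obtain a characterization under a step-size condition weaker than the usual one. The customary hypotheses of slow variation are replaced by cancellation in exponential sums. The same method determines, with no side condition, all sequences $\{\alpha_n\}\subset[0,1]$ for which Halpern's iteration converges for every nonexpansive mapping with a fixed point in Hilbert space: they are those which work for rotations of the plane. For example, $\sin^2(n^2)/n$ works and $\sin^2(n)/n$ does not. The main tool is a nonlinear ergodic theorem for varying initial points and irregular weights.

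## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$. A mapping $T:K\to K$ is *Lipschitz* with constant $L$ if $\|Tx-Ty\|\le L\|x-y\|$ on $K$, and *nonexpansive* if one can take $L=1$. It is *pseudocontractive* if

$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad x,y\in K,\tag{1.1}$$

that is, if $A:=I-T$ is *monotone*. The fixed point set $F(T)$ of a Lipschitz pseudocontraction is closed and convex. When it is nonempty, $P_{F(T)}0$ is the *minimum-norm fixed point* of $T$.

For nonexpansive $T$ and $u,x_1\in K$, Halpern [1] introduced in 1967 the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n.\tag{1.2}$$

Call $\{\alpha_n\}\subset[0,1]$ *acceptable* if $x_n\to P_{F(T)}u$ for all $H,K,u,x_1$ and all nonexpansive $T$ with $F(T)\ne\emptyset$. Halpern found sufficient conditions for acceptability, and showed that

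$$\alpha_n\to0,\qquad\sum\alpha_n=\infty\tag{1.3}$$

are necessary. The gap was narrowed by Lions [2], and then by Wittmann and Xu.

**Theorem WX** (see [3, 4]). *A sequence satisfying (1.3) is acceptable if $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.*

Conditions (1.3) suffice for averaged mappings [5, 6], but not in general [7].

For pseudocontractions, Bruck [8] and Chidume and Zegeye [9] combined the anchor $u$ with a vanishing step size. Their anchor must lie in $K$. To reach the minimum-norm fixed point when $0\notin K$, Zegeye, Shahzad and Alghamdi [10] proposed the process $x_{n+1}=\Phi_nx_n$, where

$$\Phi_nx:=(1-\lambda_n)x+\lambda_nTx-\lambda_n\theta_n\big(x-P_K[(1-t_n)x]\big).\tag{1.4}$$

**Theorem ZSA** (see [10, Theorem 3.6]). *Let $T:K\to K$ be a Lipschitz pseudocontraction with $F(T)\neq\emptyset$. Let $\lambda_n,\theta_n,t_n\in(0,1]$, with $\{\theta_n\}$ decreasing, satisfy*

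*(i) $\theta_n\to0$ and $t_n\to0$;*

*(ii) $\lambda_n(1+\theta_n)\le1$, $\sum\lambda_n\theta_nt_n=\infty$ and $\lambda_n/(\theta_nt_n)\to0$;*

*(iii) $\theta_{n-1}-\theta_n=o(\lambda_n\theta_n^2t_n^2)$ and $t_{n-1}-t_n=o(\lambda_n\theta_nt_n^2)$.*

*Then $x_n\to P_{F(T)}0$.*

Residual rates for particular schedules in related schemes were obtained recently in [11, 12]. In continuous time, Cominetti, Peypouquet and Sorin [13] proved convergence for a vanishing, nonintegrable regularization parameter of bounded variation, and gave a counterexample without bounded variation.

For general nonexpansive or monotone mappings, all these convergence results require slowly varying parameters. Slow variation cannot simply be deleted, and this leaves the following question.

*Exactly which parameters make (1.2) and (1.4) converge for every mapping in the respective class?*

We show in Theorem 3.4 that $\{\alpha_n\}$ is acceptable if and only if $\sum\alpha_n=\infty$ and, for each $\omega\in(0,2\pi)$,

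$$\lim_{m\to\infty}\ \sup_{n\ge m}\ \frac{\big|\sum_{k=m}^n\alpha_ke^{i\omega k}\big|}{1+\sum_{k=m}^n\alpha_k}=0.\tag{1.5}$$

No uniformity in $\omega$ is required. Theorem 3.7 answers the question for (1.4) with summable errors, and for the error-free process under a step-size condition implied by (ii). There $\alpha_k=\lambda_k\theta_kt_k$, and the phase $\omega k$ becomes $\omega(\lambda_1+\dots+\lambda_k)$. Theorem 4.3 gives the exact condition in continuous time.

With irregular parameters one cannot compare consecutive iterates or follow a regularization path, as the classical proofs do. We use instead an ergodic theorem, Theorem 3.1. Its predecessors are the nonlinear theorems of Baillon [14] and Brézis and Browder [15], where the weights are asymptotically translation invariant, and the linear theorem of Blum and Eisenberg [16], where their Fourier transforms tend to zero. We also borrow the idea of transporting inner products along orbits of nearly constant norm; see [15, 17].

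## 2. Preliminaries

Given $\{\alpha_n\}\subset[0,1]$, write $\alpha_{[m,n]}:=\sum_{k=m}^n\alpha_k$. The following notion is a form of the Kushner–Clark condition from stochastic approximation [18].

**Definition 2.1.** A complex sequence $\{b_n\}$ is *negligible* (with respect to $\{\alpha_n\}$) if for each $\varepsilon>0$ there is $N$ such that

$$\Big|\sum_{k=m}^n\alpha_kb_k\Big|\le\varepsilon\,(1+\alpha_{[m,n]}),\qquad n\ge m\ge N.\tag{2.1}$$

A real sequence is *negligible from above* if this holds without the absolute value.

Both classes are closed under addition, and null sequences are negligible. If a sequence of modulus one is negligible, then taking $m=n$ shows that $\alpha_n\to0$.

We treat discrete and continuous time together. The time set $\mathbb T$ and the set $\Omega$ of nonzero frequencies are either

$$\mathbb T=\{0,1,2,\dots\},\ \ \Omega=(0,2\pi),\qquad\text{or}\qquad\mathbb T=[0,\infty),\ \ \Omega=\mathbb R\setminus\{0\}.$$

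For a finite signed measure $\nu$ on $\mathbb T$, put $\widehat\nu(\omega)=\int e^{i\omega\tau}d\nu(\tau)$. A *nonexpansive semigroup* on $K$ is a family of nonexpansive mappings $S(\tau):K\to K$, $\tau\in\mathbb T$, with $S(0)=I$, $S(\tau+h)=S(\tau)S(h)$, and continuous orbits. Its common fixed point set is closed and convex.

The first two lemmas are classical.

**Lemma 2.2.** *For $u\in H$ and $p\in K$, one has $p=P_Ku$ if and only if $\langle u-p,q-p\rangle\le0$ for all $q\in K$.*

**Lemma 2.3** (Herglotz, Bochner; see [19]). *A continuous positive definite function on $\mathbb Z$, respectively $\mathbb R$, has the form $\Gamma(h)=\int e^{i\omega h}d\sigma(\omega)$, where $\sigma$ is a finite positive measure on $\Omega\cup\{0\}$.*

**Lemma 2.4.** *Let $T:K\to K$ be a Lipschitz pseudocontraction, and let $L_1$ be a Lipschitz constant of $A=I-T$. The equation $y'=-Ay$ defines a nonexpansive semigroup on $K$ with common fixed point set $F(T)$. For $p\in F(T)$, $x\in K$ and $\lambda\geq 0$,*

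$$\|S(\lambda)x-x+\lambda Ax\|\le\tfrac12L_1^2\lambda^2\|x-p\|.\tag{2.2}$$

*Proof.* Picard iteration for $y(\tau)=e^{-\tau}x+\int_0^\tau e^{r-\tau}Ty(r)\,dr$ stays in $K$ by convexity and gives a unique global solution. Since $A$ is monotone, the distance between two solutions is nonincreasing. The constant solutions are the points of $F(T)$. Finally, $\|y'(\tau)\|\le L_1\|x-p\|$, so $\|Ay(\tau)-Ax\|\le L_1^2\tau\|x-p\|$. Integration gives (2.2). □

**Lemma 2.5.** *Let $\alpha_n\in[0,1]$ and $\kappa_n,e_n\ge0$ satisfy*

$$\sum\alpha_n=\infty,\qquad\sum e_n<\infty,\qquad\sup_{m\le n}\sum_{k=m}^n(\kappa_k-\alpha_k/2)<\infty.$$

*Let real sequences $\{a_n\}$ and $\{b_n\}$ satisfy, for all large $n$,*

$$a_{n+1}\le(1-\alpha_n+\kappa_n)a_n+\alpha_nb_n+e_n.\tag{2.3}$$

*If $\{b_n\}$ is bounded above, then so is $\{a_n\}$. If $\{b_n\}$ is negligible from above, then $\limsup a_n\le0$.*

*Proof.* The numbers $\gamma_k:=\alpha_k+\kappa_k$ are bounded, and $\kappa_k-\alpha_k=-\frac13\gamma_k+\frac43(\kappa_k-\alpha_k/2)$. Hence

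$$0\le\Pi_{k,n}:=\prod_{j=k+1}^n(1-\alpha_j+\kappa_j)\le C\exp\Big(-\frac13\sum_{j=k+1}^n\gamma_j\Big).$$

Thus $\Pi_{k,n}\to0$ for fixed $k$, and $\sum_{k\le n}e_k\Pi_{k,n}\to0$. Comparison with $\int_0^\infty e^{-r/3}dr$ shows that $C_1:=\sup_n\sum_{k\le n}\gamma_k\Pi_{k,n}$ is finite. Consequently, for any $\varepsilon>0$, a real sequence satisfying

$$v_{n+1}\le(1-\alpha_n+\kappa_n)v_n+\varepsilon\gamma_n+e_n\tag{2.4}$$

for large $n$ has $\limsup v_n\le C_1\varepsilon$. This proves the first assertion.

For the second, fix $\varepsilon>0$ and take $N$ from Definition 2.1. Put $w_N=0$ and $w_{n+1}=\max\{0,w_n+\alpha_n(b_n-\varepsilon)\}$. Each nonzero $w_n$ equals $\sum_{k=m}^{n-1}\alpha_k(b_k-\varepsilon)$ for some $m\ge N$, so $0\le w_n\le\varepsilon$. Then $v_n=a_n-w_n$ satisfies (2.4), and $\limsup a_n\le(C_1+1)\varepsilon$. □

## 3. Main Results

**Theorem 3.1.** *Let $S$ be a nonexpansive semigroup on $K$ with common fixed point set $F\neq\emptyset$. Let $\mu_n$ be compactly supported probability measures on $\mathbb T$ such that*

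$$D_n(\omega):=\sup_J\Big|\int_Je^{i\omega\tau}d\mu_n(\tau)\Big|\longrightarrow0\qquad\text{for each }\omega\in\Omega,\tag{3.1}$$

*where $J$ ranges over intervals. Then, for every bounded sequence $\{y_n\}\subset K$, all weak cluster points of $z_n:=\int S(\tau)y_n\,d\mu_n(\tau)$ lie in $F$.*

*Proof.* After a translation, $0\in F$. Intersecting $K$ with a large ball about $0$, we may assume that $K$ has finite diameter $\Delta$. Passing to a subsequence, let $z_n\rightharpoonup z\in K$. Write $y_n(\tau)=S(\tau)y_n$. Denote by $\operatorname{Lim}$ the limit along a fixed free ultrafilter on $\mathbb N$, taken weakly for vectors.

*Step 1: monotone functions are almost invariant.* Fix $h\in\mathbb T$ and a positive $\omega\in\Omega$ with $\omega h\le1$. Every interval of length $h$ has $\mu_n$-measure at most $D_n(\omega)/\cos1\le2D_n(\omega)$. If $f:\mathbb T\to[0,\Delta^2]$ is nonincreasing, each set $\{\tau:f(\tau+h)\le r<f(\tau)\}$ lies in such an interval. Integration in $r$ gives

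$$0\le\int\big(f(\tau)-f(\tau+h)\big)\,d\mu_n(\tau)\le2\Delta^2D_n(\omega)\longrightarrow0,\tag{3.2}$$

uniformly in $f$.

*Step 2: one spectral measure for all the orbits.* In discrete time let $\rho$ be the unit mass at $0$. In continuous time fix $\delta>0$ and let $\rho$ be the uniform probability on $[0,\delta]$. Put

$$v_n(\tau)=\int y_n(\tau+\xi)\,d\rho(\xi),\qquad Y(h)=\operatorname{Lim}\int v_n(\tau+h)\,d\mu_n(\tau)\in K.$$

In continuous time, $v_n$ and $Y$ are $(\Delta/\delta)$-Lipschitz.

For $a,b\in\mathbb T$, each of the three squared norms in

$$2\langle y_n(\tau+a),y_n(\tau+b)\rangle=\|y_n(\tau+a)\|^2+\|y_n(\tau+b)\|^2-\|y_n(\tau+a)-y_n(\tau+b)\|^2$$

is nonincreasing in $\tau$. By (3.2), the kernel

$$\operatorname{Lim}\int\langle v_n(\tau+a),v_n(\tau+b)\rangle\,d\mu_n(\tau)$$

is therefore unchanged when $(a,b)$ is replaced by $(a+h,b+h)$. So it equals $\Gamma(a-b)$ for an even, continuous, positive definite function $\Gamma$. Let $\sigma$ be the measure given by Lemma 2.3.

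For a finitely supported real signed measure $\nu$ on $\mathbb T$, weak lower semicontinuity of the norm and Jensen's inequality give

$$\Big\|\int Y\,d\nu\Big\|^2\le\iint\Gamma(a-b)\,d\nu(a)\,d\nu(b)=\int|\widehat\nu|^2d\sigma.\tag{3.3}$$

By continuity of $Y$ and $\Gamma$, this extends to compactly supported $\nu$.

Take $\nu=\mu_j-\mu_l$, whose transform vanishes at $0$. By (3.1) and dominated convergence, $\int Y\,d\mu_j$ is a Cauchy sequence. Call its limit $c\in K$. Applying (3.3) to $\nu-\nu(\mathbb T)\mu_j$ and letting $j\to\infty$, we obtain

$$\Big\|\int(Y-c)\,d\nu\Big\|^2\le\int_\Omega|\widehat\nu|^2d\sigma\tag{3.4}$$

for every compactly supported finite signed measure $\nu$.

*Step 3: $c$ is a fixed point.* Let $p\in F$, $y\in K$ and $h\in\mathbb T$. The function $\varphi_n(\tau):=\|y_n(\tau)-p\|^2$ is nonincreasing. Expanding $\|S(h)y-y_n(\tau+h)\|^2\le\|y-y_n(\tau)\|^2$ about $p$ yields

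$$\begin{aligned}2\langle y-p,y_n(\tau)-p\rangle\le{}&2\langle S(h)y-p,y_n(\tau+h)-p\rangle\\&+\|y-p\|^2-\|S(h)y-p\|^2+\varphi_n(\tau)-\varphi_n(\tau+h).\end{aligned}\tag{3.5}$$

Replace $\tau$ by $\tau+a+\xi$, where $a\in\mathbb T$, integrate against $d\rho(\xi)\,d\mu_n(\tau)$, and take $\operatorname{Lim}$. By (3.2),

$$2\langle y-p,Y(a)-p\rangle\le2\langle S(h)y-p,Y(a+h)-p\rangle+\|y-p\|^2-\|S(h)y-p\|^2.\tag{3.6}$$

Now integrate against $d\mu_j(a)$. By (3.4), the averages of both $Y(a)$ and $Y(a+h)$ tend to $c$. The limiting inequality is $\|S(h)y-c\|^2\le\|y-c\|^2$. Taking $y=c$ shows that $c\in F$. From now on, $p=c$.

*Step 4: comparison of $z$ with $c$.* Fix $\eta>0$. For each $n$, partition a bounded interval of $\mathbb T$ containing the support of $\mu_n$ into at most $N:=\lfloor\Delta^2/\eta\rfloor+1$ intervals $J$, on each of which $\varphi_n$ oscillates by at most $\eta$. Let $b_J=\sup J$. By continuity, $\varphi_n(\tau)-\varphi_n(b_J)\le\eta$ for $\tau\in J$. Inequality (3.6), with $a=0$, $y=y_n(\tau)$ and $h=b_J-\tau$, gives

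$$2\langle y_n(\tau)-c,Y(0)-c\rangle\le2\langle y_n(b_J)-c,\,Y(b_J-\tau)-c\rangle+\eta,\qquad\tau\in J.$$

The vector $y_n(b_J)$ does not depend on $\tau\in J$. The image of $\mu_n|_J$ under $\tau\mapsto b_J-\tau$ has Fourier transform of modulus at most $D_n$. Integrating, summing over $J$ and using (3.4), we get

$$2\langle z_n-c,Y(0)-c\rangle\le2\Delta N\Big(\int_\Omega D_n^2\,d\sigma\Big)^{1/2}+\eta.$$

The functions $D_n$ are lower semicontinuous and bounded by $1$, so the integral tends to zero by (3.1). Since $\eta$ is arbitrary,

$$\langle z-c,Y(0)-c\rangle\le0.\tag{3.7}$$

In discrete time $Y(0)=z$, and hence $z=c\in F$.

In continuous time, put $\chi(\delta)=\max_{0\le\xi\le\delta}\|S(\xi)z-z\|$. For $y=z$ and $h=\xi\in[0,\delta]$, inequality (3.5) implies

$$2\langle z-c,y_n(\tau)-c\rangle\le2\langle z-c,y_n(\tau+\xi)-c\rangle+4\Delta\chi(\delta)+\varphi_n(\tau)-\varphi_n(\tau+\delta).$$

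Integrate against $d\rho(\xi)\,d\mu_n(\tau)$ and take $\operatorname{Lim}$. By (3.2) and (3.7),

$$\operatorname{dist}(z,F)^2\le\|z-c\|^2\le2\Delta\chi(\delta).$$

Letting $\delta\to0$ gives $z\in F$. □

*Remark 3.2.* For linear contractions, $\widehat\mu_n\to0$ on $\Omega$ would suffice. For nonlinear mappings it does not. Let $v$ and $e_{n,\tau}$ be orthonormal vectors. Put $y_n(\tau)=(-1)^\tau v+2e_{n,\tau}$ for integers $0\le\tau<2n$, and $y_n(\tau)=0$ for $\tau\ge2n$. The mapping $y_n(\tau)\mapsto y_n(\tau+1)$, $v/2\mapsto-v/2$ is nonexpansive, and it extends to $H$ by Kirszbraun's theorem. Let $\mu_n$ be uniform on the even integers of $[0,2n)$ together with the odd integers of $[2n,4n)$. Then $\widehat\mu_n\to0$ on $\Omega$, but $z_n\to v/2$, which is not fixed.

The next proposition carries Theorem 3.1 over to perturbed orbits. The perturbations need not be summable.

**Proposition 3.3.** *Let $S$ and $F$ be as in Theorem 3.1. Let $\{x_n\}\subset K$ be bounded, $\alpha_n\in[0,1]$, $\lambda_n\in\mathbb T$, and $s_n=\lambda_1+\dots+\lambda_n$. Suppose that $\{e^{i\omega s_n}\}$ is negligible for each $\omega\in\Omega$, and that $\beta_n:=\|x_{n+1}-S(\lambda_n)x_n\|$ satisfies, for some $C$,*

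$$\sum_{k=m}^n\beta_k\le C(1+\alpha_{[m,n]}),\qquad m\le n.\tag{3.8}$$

*Then, for $u\in H$ and $p=P_Fu$, the sequence $\{\langle u-p,x_{n+1}-p\rangle\}$ is negligible from above.*

*Proof.* Fix $\eta\in(0,1]$. Call a block of integers $[l,r]$ *short* if $\sum_{k=l+1}^r(\alpha_k+\beta_k)\le\eta$. On a short block, nonexpansiveness gives

$$\|x_{k+1}-S(s_k-s_l)x_{l+1}\|\le\eta,\qquad l\le k\le r.\tag{3.9}$$

Put

$$R(l,r)=\sum_{k=l}^r\alpha_k\langle u-p,S(s_k-s_l)x_{l+1}-p\rangle,$$

and let $R_m$ be the supremum of $\max\{R(l,r),0\}$ over short blocks with $l\ge m$.

We claim that $R_m\to0$. Otherwise there are short blocks $[l_j,r_j]$ with $l_j\to\infty$ and $R(l_j,r_j)\ge\varepsilon>0$. Their masses $\alpha_{[l_j,r_j]}$ are at most $2$, and are bounded away from zero because the inner products are bounded. Let $\mu_j$ assign mass $\alpha_k/\alpha_{[l_j,r_j]}$ to $s_k-s_{l_j}$, for $l_j\le k\le r_j$.

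Since $\{s_k\}$ is nondecreasing, an interval of times corresponds to a block of indices. Thus (2.1) implies (3.1). By Theorem 3.1, a weak cluster point $q$ of $\int S(\tau)x_{l_j+1}\,d\mu_j(\tau)$ lies in $F$. But $\langle u-p,q-p\rangle\ge\varepsilon/2$, contrary to Lemma 2.2. This proves the claim.

Choosing maximal short blocks from left to right partitions $[m,n]$ into at most

$$1+\eta^{-1}\sum_{k=m}^n(\alpha_k+\beta_k)\le\eta^{-1}(C+2)(1+\alpha_{[m,n]})$$

blocks. Hence, by (3.9),

$$\sum_{k=m}^n\alpha_k\langle u-p,x_{k+1}-p\rangle\le\Big(\eta\|u-p\|+\frac{(C+2)R_m}{\eta}\Big)(1+\alpha_{[m,n]}).$$

Choose first $\eta$ small and then $m$ large. □

We can now describe all acceptable sequences. The Euclidean plane is identified with $\mathbb C$.

**Theorem 3.4.** *For $\{\alpha_n\}\subset[0,1]$, the following are equivalent.*

*(a) The sequence $\{\alpha_n\}$ is acceptable.*

*(b) For each rotation $Tx=e^{i\omega}x$ of $\mathbb C$, $0<\omega<2\pi$, the sequence (1.2) with $u=x_1=1$ tends to $0$.*

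*(c) $\sum\alpha_n=\infty$, and (1.5) holds for each $\omega\in(0,2\pi)$.*

*Proof.* Clearly (a) implies (b). Assume (b). Then $\zeta_n:=e^{-i\omega n}x_n\to0$, $|\zeta_n|\le1$, and

$$\zeta_{n+1}-\zeta_n=\alpha_n\big(e^{-i\omega(n+1)}-\zeta_n\big).$$

Summation from $m$ to $n$ and complex conjugation give (1.5). If $\sum_{k\ge N}\alpha_k\le1/4$ for some $N$, the same identity gives $|x_N|\le1/2$ for all $\omega\in(0,2\pi)$. This is impossible, since $x_N\to1$ as $\omega\to0$. So (c) holds.

Assume (c), and put $p=P_{F(T)}u$. By induction, $\|x_n-p\|\le\max\{\|x_1-p\|,\|u-p\|\}$. Therefore $\|x_{n+1}-Tx_n\|\le C\alpha_n$, and Proposition 3.3 applies with $S(k)=T^k$ and $\lambda_n=1$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle.$$

Lemma 2.5 now yields $x_n\to p$. □

For the remainder of this section, let $\lambda_n,\theta_n,t_n\in[0,1]$ satisfy $\lambda_n(1+\theta_n)\le1$, so that $\Phi_n$ maps $K$ into $K$. Put

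$$\alpha_n=\lambda_n\theta_nt_n,\qquad s_n=\lambda_1+\dots+\lambda_n,\qquad s_0=0.$$

Note that $\alpha_n\le\min\{\lambda_n,1/2\}$. We use four conditions:

**(C1)** $\sum\alpha_n=\infty$.

**(C2)** $\{t_n\}$ is negligible.

**(C3)** $\{e^{i\omega s_n}\}$ is negligible for each real $\omega\ne0$.

**(C4)** $\sup_{m\le n}\sum_{k=m}^n(\lambda_k^2-\delta\alpha_k)<\infty$ for each $\delta>0$.

Condition (C4) holds if $\lambda_n/(\theta_nt_n)\to0$, and also if $\sum\lambda_n^2<\infty$. A sequence $\{x_n\}\subset K$ is an *inexact orbit* if the errors $e_n:=\|x_{n+1}-\Phi_nx_n\|$ are summable. It is an *exact orbit* if they all vanish.

**Lemma 3.5.** *Assume (C1), (C3) and (C4). Let $T:K\to K$ be a Lipschitz pseudocontraction with $F(T)\ne\emptyset$. Then every inexact orbit is bounded.*

*Proof.* Let $A$ and $L_1$ be as in Lemma 2.4. Put

$$p=P_{F(T)}0,\qquad d_n=\|x_n-p\|,\qquad q_n=P_K[(1-t_n)x_n].$$

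Nonexpansiveness of $P_K$ gives $\|x_n-q_n\|\le t_n\|x_n\|$ and $\|q_n-p\|\le(1-t_n)d_n+t_n\|p\|$. We have $\Phi_nx_n=x_n-\lambda_nAx_n-\lambda_n\theta_n(x_n-q_n)$ and $\langle Ax_n,x_n-p\rangle\ge0$. Hence

$$\|\Phi_nx_n-p\|^2\le(1+2L_1^2\lambda_n^2)d_n^2-2\lambda_n\theta_n\langle x_n-q_n,x_n-p\rangle+2\alpha_n^2\|x_n\|^2.\tag{3.10}$$

Moreover,

$$\langle x_n-q_n,x_n-p\rangle\ge t_n(d_n^2-\|p\|d_n)\ge t_n\big(\tfrac34d_n^2-\|p\|^2\big).$$

By (C3), $\alpha_n\le1/8$ for large $n$. For these $n$, using $\|x_n\|^2\le2d_n^2+2\|p\|^2$, we obtain

$$\|\Phi_nx_n-p\|^2\le(1-\alpha_n+2L_1^2\lambda_n^2)d_n^2+3\alpha_n\|p\|^2.$$

Also $d_{n+1}^2\le(1+e_n)\|\Phi_nx_n-p\|^2+e_n+e_n^2$. Thus $d_n^2$ satisfies (2.3) with bounded $b_n$, summable errors $e_n+e_n^2$, and $\kappa_n=(1+2L_1^2)(\lambda_n^2+e_n)$. By (C1) and (C4), Lemma 2.5 applies. □

**Theorem 3.6.** *Assume (C1)–(C4). Let $T:K\to K$ be a Lipschitz pseudocontraction with $F(T)\ne\emptyset$. Then every inexact orbit converges strongly to the minimum-norm fixed point of $T$. If $0\in K$, condition (C2) can be omitted.*

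*Proof.* Keep the notation of Lemma 3.5, and let $M$ denote constants independent of $n$. By that lemma and (2.2),

$$\|x_{n+1}-S(\lambda_n)x_n\|\le M(\lambda_n^2+\alpha_n+e_n).$$

So (C4) implies (3.8). By Proposition 3.3 with $u=0$, the sequence $\{-\langle p,x_{n+1}-p\rangle\}$ is negligible from above.

Put $r_n=(1-t_n)x_n-q_n$. Since $x_n\in K$, we have $\|r_n\|\le t_n\|x_n\|$. Lemma 2.2 gives $\langle r_n,q_n-p\rangle\ge0$. Therefore

$$\begin{aligned}\langle x_n-q_n,x_n-p\rangle&=t_n\langle x_n,x_n-p\rangle+\langle r_n,x_n-q_n\rangle+\langle r_n,q_n-p\rangle\\&\ge t_n\big(d_n^2+\langle p,x_n-p\rangle-\|r_n\|\,\|x_n\|\big).\end{aligned}$$

Insert this in (3.10), and use $\alpha_n\le\lambda_n$ and $\|x_{n+1}-x_n\|\le M(\lambda_n+e_n)$. We get

$$d_{n+1}^2\le(1-\alpha_n+2L_1^2\lambda_n^2)d_n^2+\alpha_nb_n+Me_n,\tag{3.11}$$

where $b_n=-2\langle p,x_{n+1}-p\rangle+M(\|r_n\|+\lambda_n)$.

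The sequence $\{\|r_n\|\}$ is negligible by (C2), and it vanishes identically if $0\in K$. The sequence $\{\lambda_n\}$ is negligible as well. Indeed, for $\varepsilon>0$ we have $\lambda_k\le\varepsilon+\lambda_k^2/\varepsilon$, so (C4) gives

$$\sum_{k=m}^n\alpha_k\lambda_k\le\Big(\varepsilon+\frac M\varepsilon\sup_{k\ge m}\alpha_k\Big)(1+\alpha_{[m,n]}),$$

and $\alpha_k\to0$. Hence $\{b_n\}$ is negligible from above, and $d_n\to0$ by Lemma 2.5. □

**Theorem 3.7.** *Consider all real Hilbert spaces $H$, all nonempty closed convex $K\subset H$, and all Lipschitz pseudocontractions $T:K\to K$ with $F(T)\ne\emptyset$.*

*(a) All inexact orbits converge strongly to $P_{F(T)}0$ if and only if (C1)–(C4) hold.*

*(b) Under (C4), all exact orbits converge strongly to $P_{F(T)}0$ if and only if (C1)–(C3) hold.*

*In both cases, convergence for $H=\mathbb R^2$ already implies the conditions.*

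*Proof.* Sufficiency is Theorem 3.6. In proving necessity, we use errors only for (C4).

*Condition (C4).* Take $K=\mathbb C$ and $Tx=x-i\omega x$, with $\omega\neq0$. For each $\{\xi_n\}\in\ell^1$, the sequence given by $x_1=0$ and

$$x_{n+1}=(1-\alpha_n-i\omega\lambda_n)x_n+\xi_n$$

is an inexact orbit, and so is bounded. By the uniform boundedness principle, the products $\prod_{k=m}^n|1-\alpha_k-i\omega\lambda_k|$ are bounded uniformly in $m\le n$. Since $\alpha_k\le1/2$ and $\lambda_k\le1$,

$$|1-\alpha_k-i\omega\lambda_k|^2\ge(1-\alpha_k)^2(1+\omega^2\lambda_k^2)\ge\exp\big(\lambda_k^2\log(1+\omega^2)-4\alpha_k\big).$$

This gives (C4) for $\delta=4/\log(1+\omega^2)$, which is an arbitrary positive number.

*Condition (C1).* For $K=\mathbb C$ and $T=I$, we have $x_{n+1}=(1-\alpha_n)x_n$. Convergence to $0$ from $x_1=1$ forces $\sum\alpha_n=\infty$.

*Condition (C3).* Take $K=\mathbb C$ and $Tx=x-i\omega(x-1)$, whose only fixed point is $1$. For an exact orbit, $\zeta_n:=e^{i\omega s_{n-1}}(x_n-1)\to0$ and

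$$\zeta_{n+1}=e^{i\omega\lambda_n}(1-\alpha_n-i\omega\lambda_n)\zeta_n-\alpha_ne^{i\omega s_n}.$$

The coefficient of $\zeta_n$ differs from $1$ by at most $\alpha_n+\omega^2\lambda_n^2/2$. Thus

$$\Big|\sum_{k=m}^n\alpha_ke^{i\omega s_k}\Big|\le\Big(2+\alpha_{[m,n]}+\frac{\omega^2}2\sum_{k=m}^n\lambda_k^2\Big)\sup_{k\ge m}|\zeta_k|.$$

Together with (C4), this proves (C3).

*Condition (C2).* Let $K=\{(a,b):b\ge1\}$, and let $T$ be the projection onto the ray $\{(1-r,1+r):r\ge0\}$. The minimum-norm fixed point is $(1,1)$. For $\ell(a,b)=b-a$ we have $\ell(Tx)=\max\{\ell(x),0\}\ge\ell(x)$.

Along an exact orbit, put $\ell_n=\ell(x_n)$, and let $1+\delta_n$ be the second coordinate of $x_n$. Then $\ell_n\to0$ and $0\le\delta_n\to0$. The projection $P_K$ raises the second coordinate of $(1-t_n)x_n$ by at least $(t_n-\delta_n)_+$. Hence

$$\ell_{n+1}\ge(1-\alpha_n)\ell_n+\lambda_n\theta_n(t_n-\delta_n)_+\ge(1-\alpha_n)\ell_n+\alpha_n(t_n-\delta_n).$$

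So $0\le\alpha_nt_n\le\ell_{n+1}-\ell_n+\alpha_n(\ell_n+\delta_n)$, and summation gives (C2). □

For zeros of monotone mappings the result reads as follows.

**Corollary 3.8.** *Let $t_n=1$, so that $\alpha_n=\lambda_n\theta_n$, and assume (C4). The process*

$$x_{n+1}=x_n-\lambda_n(Ax_n+\theta_nx_n)$$

*converges strongly to the minimum-norm zero of $A$, for every $H$, every $x_1\in H$ and every Lipschitz monotone $A:H\to H$ having a zero, if and only if (C1) and (C3) hold.*

*Proof.* Apply Theorem 3.6 with $K=H$ and $T=I-A$. The mappings used above to obtain (C1) and (C3) are defined on the whole plane. □

## 4. Applications

We first test the criteria on explicit parameters.

**Corollary 4.1.** *Let $w_n\in[0,1]$ and $\liminf N^{-1}\sum_{n\le N}w_n>0$. Then $\alpha_n=w_n/n$ is acceptable if and only if*

$$\frac1N\sum_{n\le N}w_ne^{i\omega n}\longrightarrow0\qquad\text{for each }\omega\in(0,2\pi).\tag{4.1}$$

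*Proof.* The Cesàro means $\bar c_k$ of a bounded sequence $\{c_k\}$ satisfy $\bar c_k=(1-1/k)\bar c_{k-1}+c_k/k$. Thus

$$\sum_{k=m}^n\frac{c_k}k=\bar c_n-\bar c_{m-1}+\sum_{k=m}^n\frac{\bar c_{k-1}}k.$$

With $c_k=w_k$, this shows that $\sum\alpha_n=\infty$ and that $1+\alpha_{[m,n]}$ is comparable to $1+\sum_{k=m}^n1/k$. So (1.5) says that $c_k=w_ke^{i\omega k}$ is negligible with respect to $\{1/k\}$. By the displayed identity, this follows from (4.1). Conversely, it implies (4.1) by Lemma 2.5, applied to $\pm\operatorname{Re}\bar c_{k-1}$ and $\pm\operatorname{Im}\bar c_{k-1}$. Theorem 3.4 finishes the proof. □

*Example 4.2.* By Weyl's theorem [20], $e^{i(an^2+bn)}$ has mean zero for every real $b$ when $a/\pi$ is irrational. Hence $w_n=\sin^2(n^2)$ has mean $1/2$ and satisfies (4.1), so $\sin^2(n^2)/n$ is acceptable. The same theorem shows that $(w_{n+1}-w_n)^2$ has mean $1/4$, so neither alternative of Theorem WX holds. On the other hand, $\sin^2(n)e^{2in}$ has mean $-1/4$, so $\sin^2(n)/n$ is not acceptable.

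Next let $A$ be any maximal monotone operator on $H$, possibly multivalued, and let $\varepsilon:[0,\infty)\to[0,\infty)$ be locally integrable. Consider weak solutions, in the sense of [21, Chapter III], of

$$x'(\tau)+Ax(\tau)+\varepsilon(\tau)x(\tau)\ni0.\tag{4.2}$$

We use the following facts from that chapter. The operator $-A$ generates a nonexpansive semigroup $S$ on the convex set $\overline{D(A)}$, with common fixed point set $A^{-1}(0)$. Solutions of (4.2) are continuous, and for $a\le b$ and $p\in A^{-1}(0)$ they satisfy

$$\|x(b)-S(b-a)x(a)\|\le\int_a^b\varepsilon\|x\|,\qquad\|x(b)-p\|^2\le\|x(a)-p\|^2-2\int_a^b\varepsilon\langle x,x-p\rangle.\tag{4.3}$$

**Theorem 4.3.** *Every solution of (4.2) converges strongly to the minimum-norm zero of $A$, for every $H$ and every maximal monotone $A$ having a zero, if and only if $\int_0^\infty\varepsilon=\infty$ and*

$$\lim_{a\to\infty}\ \sup_{b\ge a}\ \frac{\big|\int_a^b\varepsilon(\tau)e^{i\omega\tau}d\tau\big|}{1+\int_a^b\varepsilon}=0\qquad\text{for each real }\omega\ne0.\tag{4.4}$$

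*Proof.* The choice $A=0$ shows that $\int_0^\infty\varepsilon=\infty$ is necessary. For $Ax=i\omega(x-1)$ on $\mathbb C$, the function $\zeta=e^{i\omega\tau}(x-1)$ satisfies $\zeta'=-\varepsilon\zeta-\varepsilon e^{i\omega\tau}$. If $\zeta\to0$, integration gives (4.4).

Conversely, let $p$ be the minimum-norm zero and $f=\|x-p\|^2$. Since $\langle x,x-p\rangle\ge0$ whenever $f\ge\|p\|^2$, (4.3) gives $f\le\max\{f(0),\|p\|^2\}$. Fix $\eta\in(0,1)$ and choose $r_j\uparrow\infty$ with $\int_{r_j}^{r_{j+1}}\varepsilon=\eta$. The constants $M$ below do not depend on $j$ or $\eta$.

By (4.4), the measures $\eta^{-1}\varepsilon(r_j+\tau)\,d\tau$ on $[0,r_{j+1}-r_j]$ satisfy (3.1). Theorem 3.1, Lemma 2.2 and the first inequality in (4.3) give

$$\limsup_{j\to\infty}\int_{r_j}^{r_{j+1}}\varepsilon\,\langle-p,x-p\rangle\le M\eta^2.$$

The second inequality in (4.3) gives $f(b)\le f(a)+M\eta$ for $r_j\le a\le b\le r_{j+1}$. Applying it again on $[r_j,r_{j+1}]$, with $\langle x,x-p\rangle=f+\langle p,x-p\rangle$, we find

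$$(1+2\eta)f(r_{j+1})\le f(r_j)+M\eta^2+o(1).$$

Thus $\limsup_jf(r_j)\le M\eta$, and then $\limsup_{\tau\to\infty}f(\tau)\le M\eta$. Let $\eta\to0$. □

*Remark 4.4.* Theorem 3.6 contains Theorem ZSA. Conditions (i) and (ii) give (C1), (C2) and (C4). With $\varepsilon_n=\theta_nt_n$, condition (iii) gives $|\varepsilon_n-\varepsilon_{n-1}|=o(\alpha_n)$. Since $i\omega\lambda_ke^{i\omega s_k}$ differs from $e^{i\omega s_k}-e^{i\omega s_{k-1}}$ by at most $\omega^2\lambda_k^2/2$, summation by parts yields

$$|\omega|\Big|\sum_{k=m}^n\alpha_ke^{i\omega s_k}\Big|\le\varepsilon_{m-1}+\varepsilon_n+\sum_{k=m}^n|\varepsilon_k-\varepsilon_{k-1}|+\frac{\omega^2}2\sum_{k=m}^n\varepsilon_k\lambda_k^2.\tag{4.5}$$

This proves (C3). In the same way, summation or integration by parts recovers Theorem WX from Theorem 3.4, and the bounded variation theorem of [13] from Theorem 4.3.

*Remark 4.5.* Condition (iii) of Theorem ZSA is not necessary, but it cannot be deleted. Take

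$$\lambda_n=\tfrac12n^{-2/3},\qquad\theta_n=n^{-1/6},\qquad t_n=w_nn^{-1/6},\qquad\tfrac13\le w_n\le1.$$

Then (i) and (ii) hold, and (C3) says that $\{w_ne^{i\omega s_n}\}$ is negligible with respect to $\{1/n\}$ for each $\omega\ne0$. By (4.5), this is true for $w_n=1$.

It remains true for $w_n=(2+(-1)^n)/3$, because $\{e^{i\omega s_n}/n\}$ is a null sequence of bounded variation. So the process converges for this choice, although (iii) fails.

For $w_n=(2+\cos s_n)/3$, the sequence $\{w_ne^{is_n}\}$ differs from the constant $1/6$ by a negligible sequence. Hence (C3) fails, and the process does not converge to the fixed point of the planar mapping $Tx=x-i(x-1)$.
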